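# The Minimax Rate of One-Round Distributed Linear Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-round distributed regression, each of $m$ machines holds $n$ samples in $d$ dimensions and sends a single $b$-bit message to a server. When $n$ exceeds $d$ by a constant factor, averaging the local least-squares solutions achieves the centralized risk $d/N$, where $N=mn$. When $n<d$, local least squares is biased in a way that depends on the unknown covariance. To our knowledge, it has remained open whether some other protocol with short messages can recover the centralized rate.

We show that none can, and we determine the optimal tradeoff. For well-conditioned Gaussian covariates, $d/n$ bounded below by a constant larger than one, and $d\lesssim b\le nd$, the minimax risk is
$$\frac dN\cdot\min\Big\{\frac Nd,\ \frac{nd}{b}\Big\}^{1-\omega},$$
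up to factors of $\log n$ in the bit budget. The exponent $\omega\in(0,1)$ is an explicit ratio of elliptic integrals that depends only on $d/n$ and the condition number. When the total communication is below $d^2/\log^3(en)$, the risk is $(d/N)^\omega$ up to constants. Matching the centralized rate requires messages nearly as long as the local datasets.

## 1 Introduction

The simplest way to learn from distributed data is to have every machine send one summary to a server. For linear regression this works well when the local datasets are large. Each local least-squares solution is unbiased, so averaging them reduces the variance without leaving a bias [RN16, DS21].

In many federated problems, however, the pooled sample is much larger than the dimension while each local sample is smaller. If the covariance $\Sigma$ of the features is known, this causes no difficulty, because a machine can send the unbiased estimate $\Sigma^{-1}\frac1n\sum_i x_iy_i$. There is also no difficulty if the machines can interact, because they can run gradient descent. The remaining case is that of one round and an unknown covariance. A machine could send all of its data, but this takes $n$ times as many bits as sending a parameter vector.

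Existing lower bounds do not say whether this cost is necessary. They concern particular averaging schemes, worst-case datasets, or subproblems with known design. In this work we analyze arbitrary one-round protocols on i.i.d. data, and obtain the following results.

- We determine the minimax risk as a function of $(m,n,d,b)$ when $n$ is smaller than $d$ by at least a constant factor and $b\gtrsim d$. The bounds match up to constants when the total communication is slightly below $d^2$, and up to logarithmic factors otherwise.
- We identify a threshold at $n=d$. With $n=1.01d$, messages of $O(d)$ bits give the centralized rate. With $n=0.99d$ and sufficiently many machines, messages of $\Omega(d^2/\log^3d)$ bits are necessary.
- We give a protocol that attains the rate. Each machine estimates a polynomial approximation to $\Sigma^{-1}\mathbb E[xy]$ without bias, and the server corrects the approximation error using a few raw covariates.
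- We prove a Fisher information bound that exploits a machine's ignorance of the covariance. It combines a prior whose posterior is exactly Gaussian with a transportation inequality.

## 2 Additional related work

**One-round algorithms.** Parameter averaging is analyzed in [ZDW13, RN16, DS21]. Dobriban and Sheng [DS20] study weighted averages of ridge estimators, which are defined for $n<d$. Shamir, Srebro and Zhang [SSZ14] show that averaging can be suboptimal, and Dereziński and Mahoney [DM19] reduce the bias of averaged inverses by reweighting. These results concern specific estimators.

**Lower bounds.** Communication lower bounds for regression and related models appear in [ZDJW13, BGMNW16]. The design is not a hidden parameter in these bounds. With known covariance, $O(d)$ bits per machine already give risk $O(d/N)$ in our setting, so such bounds cannot detect the effect studied here.

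The closest one-round result is due to Arjevani and Shamir [AS15], who show that optimizing quadratics in one round can require $\Omega(d^2)$ bits. Their local objectives are chosen adversarially rather than sampled from a common regression model. Salehkaleybar, Sharifnassab and Golestani [SSG21] treat one-round learning over a nonparametric class of convex losses. Other separations between interactive and noninteractive protocols appear in [DF20, ACST22].

**Techniques.** Kong and Valiant [KV18] estimate the noise variance from fewer than $d$ samples by combining U-statistics with polynomial approximation of the inverse covariance. Our local statistic is a vector version of theirs. Their error bound has a factor $k^{O(k)}$ at degree $k$, and our exponent requires replacing it by the sharp exponential growth rate. Priors with a random covariance were used for centralized lower bounds in [VG18, KV18].

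We follow Barnes, Han and Özgür [BHÖ20] in bounding the Fisher information of a message and then applying the van Trees inequality [GL95]. Transportation inequalities were used to prove converses for interference channels by Polyanskiy and Wu [PW16]. Our conformal map and rational functions belong to the classical theory of Schwarz and Zolotarev [Akh90].

## 3 Preliminaries

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. We use $H$, $\mathrm{KL}$ and $W_2$ for entropy, relative entropy and Wasserstein distance. The Chebyshev polynomials of the first and second kinds are $T_k$ and $U_k$. Two numbers $\kappa>1$ and $\gamma_0>1$ are fixed throughout. The constants $c,C,n_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on these two numbers.

### 3.1 One-round protocols

Each of $m$ machines observes $n$ independent samples from the model
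$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle w,x\rangle+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),$$
where $\varepsilon$ is independent of $x$. The unknown parameters lie in
$$\mathcal P=\{(w,\Sigma,\sigma):\ |w|\le1,\ \kappa^{-1}I_d\preceq\Sigma\preceq I_d,\ 0\le\sigma\le1\}.$$

**Definition 3.1.** In a *one-round $b$-bit protocol*, each machine maps its samples to a message in $\{0,1\}^b$, and the server maps the $m$ messages to an estimate $\hat w$. The maps may differ across machines and may use shared and private randomness. The minimax risk is
$$\mathfrak M(b)=\inf_{\text{protocols}}\ \sup_{\mathcal P}\ \mathbb E|\hat w-w|^2 .$$

On $\mathcal P$, this loss is within a factor $\kappa$ of the excess prediction error.

**Assumption 3.2.** We have $d\ge\gamma_0n$, $N:=mn\ge d$, $m\le e^d$, and $b\ge C_0d$, where $C_0\ge1$ is a sufficiently large absolute constant.

The condition $m\le e^d$ is used only to control quantizer overflow in the upper bound.

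### 3.2 The exponent

Let
$$\gamma=d/n,\qquad R=\sqrt\gamma,\qquad \alpha=1-1/\kappa,\qquad L=\log(en).$$
Define
$$F(a)=\int_\alpha^a\frac{dx}{\sqrt{x(x-\alpha)(1-\alpha x/\gamma)}},\qquad \omega=\frac{F(1)}{F(R)}\in(0,1).\tag{1}$$
The exponent tends to one as $\gamma\downarrow1$ and is of order $1/\log\gamma$ for large $\gamma$. For example, $\omega\approx0.66$ when $\gamma=4$ and $\kappa=2$.

## 4 Main results

We first state the minimax rate. We then compare it with what is achievable when the covariance is known or the local samples are large.

### 4.1 The minimax rate

Define the nonincreasing function
$$r(b)=\frac dN\,\eta(b)^{\omega-1},\qquad \eta(b)=\min\Big\{1,\ \max\Big\{\frac dN,\frac b{nd}\Big\}\Big\}.$$
It has three regimes.

| Message length | $r(b)$ |
|---|---|
| $b\le d^2/m$ | $(d/N)^\omega$ |
| $d^2/m\le b\le nd$ | $(d/N)\,(nd/b)^{1-\omega}$ |
| $b\ge nd$ | $d/N$ |

**Theorem 4.1 (Minimax rate).** Under Assumption 3.2,
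$$r(bL^3)\ \lesssim\ \mathfrak M(b)\ \lesssim\ r(b/L^4).$$
In particular, if $mb\le d^2/L^3$, then $\mathfrak M(b)\asymp(d/N)^\omega$. The lower bound holds even when $\sigma=1$ is known. The upper bound does not use shared randomness.

The upper bound is proved in Appendix A and the lower bound in Appendix B. The constants are uniform over all ratios $d/n\ge\gamma_0$. In the first regime, lengthening the messages improves the risk by at most a constant factor. In the second, the centralized risk is multiplied by a fractional power of the compression ratio $nd/b$.

### 4.2 The threshold at $n=d$

Suppose first that $\Sigma$ is known. The covariance of $xy$ is $(w^\top\Sigma w+\sigma^2)\Sigma+\Sigma ww^\top\Sigma$; see [ZFB24, Section 4.1] for the noiseless formula. Hence $\Sigma^{-1}\frac1n\sum_ix_iy_i$ is unbiased with mean squared error $O(d/n)$.

Suppose instead that $\Sigma$ is unknown and $n/d$ tends to a constant larger than one. Then local least squares is unbiased with mean squared error at most $\kappa d/(n-d-1)$.

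In both cases, rounding the local estimates as in Appendix A.3 and averaging them gives risk $O(d/N)$ with $O(d)$ bits per machine. The next corollary shows how much changes when $\Sigma$ is unknown and $n<d$.

**Corollary 4.2.** Suppose Assumption 3.2 holds.

1. For every $A>0$ there is $c_A>0$ such that, if $N>d/c_A$ and $\mathfrak M(b)\le Ad/N$, then $b\ge c_A\,nd/L^3$.
2. For every $\beta<1$ there is $c_\beta>0$ such that, if $n\le d^\beta$ and $mb\le d^2/L^3$, then $\mathfrak M(b)\ge c_\beta$.

*Proof.* Lemma 5.1 below gives $1-\omega\gtrsim1$ and $\omega\lesssim1/\log\gamma$. In the first case, Theorem 4.1 forces $\eta(bL^3)\ge c_A$ for a suitable $c_A$, while $d/N<c_A$. In the second case $m\le d$, so $N/d\le d$ and $(d/N)^\omega\ge e^{-C/(1-\beta)}$. ∎

For example, take $n\approx\sqrt d$ and $m\approx d^{3/4}$. The centralized risk is of order $d^{-1/4}$, yet no one-round protocol with $b=d^{1.2}$ is consistent.

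## 5 Proof ideas

This section states the lemmas behind Theorem 4.1 and explains how they fit together.

### 5.1 A conformal map

The matrix $A=I-\Sigma$ has its spectrum in $[0,\alpha]$. Both bounds compare the size of an analytic function on this interval, at the point $1$, and on the circle of radius $R$. The following map makes the comparison explicit.

**Lemma 5.1.** There are $\mu>0$ and a conformal map $\psi$ from $\{|a|<R\}$ onto the interior of the ellipse $\{\cosh(\mu+it):t\in\mathbb R\}$, real and increasing on $(-R,R)$, such that
$$\psi(0)=-1,\qquad\psi(\alpha)=1,\qquad\psi(1)=\cosh\lambda,\quad\text{where }\lambda=\omega\mu .$$
Moreover, $\lambda\asymp1$, $\mu-\lambda\gtrsim\log\gamma$, $e^\mu\asymp R$, and $\psi'\asymp1$ on $[0,\alpha]$.

### 5.2 Unbiased polynomial preconditioning

Let $p(a)=\sum_{j<K}p_ja^j$ be a real polynomial and put $q(a)=1-(1-a)p(a)$. A machine can compute
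$$z=\sum_{j<K}p_j\operatorname*{avg}_{i_0,\dots,i_j\ \text{distinct}}(I-x_{i_j}x_{i_j}^\top)\cdots(I-x_{i_1}x_{i_1}^\top)\,x_{i_0}y_{i_0}.\tag{2}$$

**Lemma 5.2.** If $K\le\sqrt n$, then
$$\mathbb Ez=(I-q(A))w,\qquad \mathbb E|z-\mathbb Ez|^2\lesssim\gamma\sum_{j<K}p_j^2\gamma^j.$$

Thus the bias is governed by $q$ on $[0,\alpha]$, and the variance by $p$ on the circle of radius $R$. We take $q$ close to a multiple of $T_k\circ\psi$. The server averages the vectors $z$ and multiplies by $(I-q(\hat A))^{-1}$, where $\hat A$ is estimated from the raw covariates that fit in the messages. Since $q$ is small, a rough estimate $\hat A$ suffices.

### 5.3 A prior with a Gaussian posterior

For the lower bound, fix an integer $\ell\le n$, a diagonal $\ell\times\ell$ matrix $\Theta$ with entries in $[0,\kappa^2]$, and a vector $u\in\mathbb R^\ell$ with $|u|\le1$. To each $V\in\mathbb R^{d\times\ell}$ associate the parameters
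$$\Sigma_V=(I+V\Theta V^\top/d)^{-1},\qquad w_V=Vu/\sqrt d,\qquad\sigma=1.$$
We draw $V$ from the prior $\pi(V)\propto e^{-\|V\|_F^2/2}\det(\Sigma_V)^{n/2}$.

Let $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$ be the data of *one* machine, and let $S=X^\top X/d$. The determinant in $\pi$ cancels the normalizing constant of the likelihood. The joint density of $(V,X,y)$ is therefore proportional to
$$\exp\Big(-\tfrac12\|V\|_F^2-\tfrac12\|X\|_F^2-\tfrac12\operatorname{tr}(V^\top SV\Theta)-\tfrac12|y-Xw_V|^2\Big).\tag{3}$$
For an $\ell\times\ell$ matrix $\Lambda\succeq0$, let $\mathcal C_\Lambda(X)$ be the inverse of the operator $V\mapsto V+SV\Lambda$. Completing the square in (3) gives
$$V\mid X\sim\mathcal N(0,\mathcal C_\Theta(X)),\qquad V\mid X,y\sim\mathcal N(\hat V,\mathcal C_{\Theta+uu^\top}(X)),\tag{4}$$
where $\hat V=\mathbb E[V\mid X,y]$.

### 5.4 The Fisher information of a short message

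When $\ell$ is small, a machine can describe its posterior mean cheaply. Its posterior covariance, in contrast, depends on all $nd$ entries of $X$. The next lemma shows that after conditioning on a short message, this covariance may be replaced by its average.

Let $\nu$ be the expected empirical distribution of the $d$ eigenvalues of $X_0^\top X_0/d$, where $X_0\in\mathbb R^{n\times d}$ is standard Gaussian. Put
$$g(t)=\int\frac{d\nu(s)}{1+ts}.$$
Since $\nu$ has mean $1/\gamma$, Jensen's inequality gives $(1+t)^{-1}\le g(t)\le1$ for $t\ge0$. Below, $p(\cdot\mid\cdot)$ denotes a conditional density or probability.

**Lemma 5.3.** Let $X$ have its marginal law under (3), and let $0\preceq\Lambda\preceq(\kappa^2+1)I$. Let $M$ be a discrete random variable and $E$ a random matrix with $\|E\|_F\le1$. Suppose that $G\sim\mathcal N(E,\mathcal C_\Lambda(X))$ conditionally on $(X,E,M)$. Then
$$\mathbb E\big\|\nabla\log p(G\mid M)+G\,g(\Lambda)^{-1}\big\|_F^2\lesssim\ell^2+\frac{\ell\,H(M)}d .$$

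The factor $1/d$ in the last term is the source of our lower bound. It leads to the following bound in a chosen direction $v\in\mathbb R^\ell$.

**Lemma 5.4.** For $h\in\mathbb R^\ell$ with $|h|\le1$, define
$$f(s)=h^\top(I+s\Theta)^{-1}u,\qquad v=g(\Theta)h.$$
Then $\langle u,v\rangle=\int f\,d\nu$, and every $b$-bit message $M$ computed from $(X,y)$ satisfies
$$\mathbb E\big|\nabla_V\log p(M\mid V)\,v\big|^2\lesssim d\int sf(s)^2\,d\nu(s)+\frac{\ell b}d+\ell^2L .$$

### 5.5 A direction that is hard to detect

Because $n<d$, the measure $\nu$ has an atom of mass $1-1/\gamma$ at zero. This atom contributes to $\langle u,v\rangle$, which measures how much $w_V$ moves in the direction $v$. It contributes nothing to $\int sf^2\,d\nu$. We therefore choose $f$ to be large at zero and small on the rest of the spectrum.

**Lemma 5.5.** Let $n\ge n_0$ and $1/n\le\eta\le1$. There are $\ell\lesssim L$, a matrix $\Theta$ as above, and vectors $u,h$ of norm at most $1/4$, such that
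$$\int f\,d\nu\gtrsim\eta^{\omega/2},\qquad d\int sf(s)^2\,d\nu(s)\lesssim n\eta,\qquad\|\Theta g(\Theta)\|\le\kappa-1-\frac c{L^2}.$$

The last inequality keeps most of the prior inside $\mathcal P$. The van Trees argument then gives a risk of order at least $d\eta^\omega/(N\eta)$ for $\eta=\eta(bL^3)$.

## 6 Conclusion and future work

We determined the tradeoff between communication and accuracy for one-round Gaussian regression when each machine has fewer samples than dimensions. An unknown covariance makes the problem polynomially harder, even when the condition number is an arbitrary constant larger than one.

Several questions remain. Our bounds differ by logarithmic factors when the total communication exceeds $d^2/L^3$. We do not treat messages shorter than $d$ bits or the window $n/d\to1$, and we have not optimized the time needed to compute (2). It would also be interesting to find the exponent for a fixed number of rounds.

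## Appendix A. Proof of the upper bound

### A.1 Proof of Lemma 5.1

Let $P=\int_0^\alpha[x(\alpha-x)(1-\alpha x/\gamma)]^{-1/2}dx$. By the Schwarz–Christoffel formula, the function $F$ in (1) maps the upper half-plane conformally onto the rectangle $(0,F(\gamma/\alpha))\times(0,P)$. The corners are the images of $\alpha,\gamma/\alpha,\infty,0$.

The inversion $a\mapsto\gamma/\bar a$ exchanges $\alpha$ with $\gamma/\alpha$ and $0$ with $\infty$. It therefore corresponds to reflection in the vertical midline of the rectangle. Hence $F$ maps the upper half of $\{|a|<R\}$ onto $(0,F(R))\times(0,P)$.

Set $\mu=\pi F(R)/P$ and $\psi=\cosh(\pi F/P)$. Then $\psi$ maps the upper half-disc onto the upper half of the ellipse, and it extends to the disc by reflection. The three stated values follow, with $\lambda=\pi F(1)/P$.

On $[0,1]$ we have $1/\kappa\le1-\alpha x/\gamma\le1$. Thus $P\asymp1$, $F(1)\asymp1$ and $\lambda\asymp1$. The integrand in (1) is at least $1/x$, so $\mu-\lambda\gtrsim\log\gamma$.

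The segment $[-1,1]$ is at distance at least $\cosh\mu-1$ from the boundary of the ellipse. Cauchy's estimate gives
$$|\psi'|\le\frac{\cosh\mu}{R-\alpha}\ \text{ on }[0,\alpha],\qquad|(\psi^{-1})'|\le\frac R{\cosh\mu-1}\ \text{ on }[-1,1].$$
Since $\psi([0,\alpha])=[-1,1]$, the right-hand sides are at least $2/\alpha$ and $\alpha/2$, respectively. Together with $\mu\ge\lambda\gtrsim1$, this yields $\cosh\mu-1\asymp e^\mu\asymp R$. The same two estimates then give $\psi'\asymp1$ on $[0,\alpha]$. ∎

### A.2 Proof of Lemma 5.2

By independence, $\mathbb Ez=p(A)\Sigma w=(I-q(A))w$.

**Step One: Orthogonal decomposition.** Work in an eigenbasis of $\Sigma$, with eigenvalues $t_1,\dots,t_d$. Pad $x$ and $\Sigma$ with a zero coordinate, so that $t_{d+1}=0$. Then
$$x_i=\Sigma^{1/2}\xi_i,\qquad y_i=\langle\beta,\xi_i\rangle,$$
where the $\xi_i$ are standard Gaussian in $\mathbb R^{d+1}$ and $|\beta|^2\le2$. With $G_i=\xi_i\xi_i^\top-I$,
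$$I-x_ix_i^\top=A-\Sigma^{1/2}G_i\Sigma^{1/2},\qquad x_iy_i=\Sigma^{1/2}(I+G_i)\beta .$$

Expand (2), and consider the terms in which exactly $r$ of the factors $I-x_ix_i^\top$ contribute a matrix $G_i$. Along an index path $e_0,\dots,e_r\in[d+1]$, their total coefficient is
$$(-1)^r\,t_{e_0}^{1/2}t_{e_1}\cdots t_{e_r}\sum_{j\ge r}p_j\sum_{j_0+\dots+j_r=j-r}\ \prod_{l=0}^r(1-t_{e_l})^{j_l}.$$
This vanishes if some index equals $d+1$. Otherwise $\sum_{j\ge0}t(1-t)^j=1$ for each eigenvalue involved, so its absolute value is at most $\sqrt\kappa\,P_r$, where $P_r=\max_{j\ge r}|p_j|$.

The last factor $x_iy_i$ may contribute one more matrix $G_i$. Grouping terms by the total number of these matrices gives $z-\mathbb Ez=\sum_{r=1}^Kz_r$. Here $z_r$ is the average of $\Phi_r(G_{i_1},\dots,G_{i_r})$ over distinct indices, and
$$\Phi_r(G_1,\dots,G_r)_{e_0}=\sum_{e_1,\dots,e_r}c_r(e)\,(G_1)_{e_0e_1}\cdots(G_r)_{e_{r-1}e_r}\beta_{e_r},\qquad|c_r(e)|\le2\sqrt\kappa\,P_{r-1}.$$
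The $G_i$ are independent and centered, so the $z_r$ are orthogonal. Writing $(n)_r=n(n-1)\cdots(n-r+1)$ and summing over permutations $\rho$ of $[r]$,
$$\mathbb E|z_r|^2=\frac1{(n)_r}\sum_\rho\mathbb E\big\langle\Phi_r(G_1,\dots,G_r),\Phi_r(G_{\rho(1)},\dots,G_{\rho(r)})\big\rangle .$$

**Step Two: Removing the coefficients.** We have $\mathbb E[G_{ij}G_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}\ge0$. We therefore obtain an upper bound by replacing each $c_r(e)$ by $2\sqrt\kappa P_{r-1}$ and each entry of $\beta$ by its absolute value. The matrix $\sum_\rho\mathbb E(G_1\cdots G_r)^\top G_{\rho(1)}\cdots G_{\rho(r)}$ is orthogonally invariant, so it is a multiple of the identity. If $Z_r$ denotes its trace, then
$$\mathbb E|z_r|^2\le\frac{8\kappa P_{r-1}^2}{(n)_r}\cdot\frac{Z_r}{d+1}.$$

**Step Three: Counting.** The number $Z_r$ counts paths $e_0,\dots,e_r$ together with an ordering and orientation of their $r$ edges that again forms a path from $e_0$ to $e_r$.

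Add one extra half-edge at each end of the original path. There are then $2r+2$ half-edges, labeled $e_0,e_0,\dots,e_r,e_r$. Pairing consecutive half-edges along a rearranged path gives a perfect matching that preserves labels. The matching determines the rearrangement.

By Isserlis' formula, the number of label-preserving matchings is $\mathbb E\prod_{l=0}^r\xi(e_l)^2$, where $\xi(e)$ denotes a coordinate of a standard Gaussian vector. Summing over paths gives
$$Z_r\le\mathbb E|\xi|^{2r+2}\le(d+1)(d+1+2r)^r.$$
For $r\le\sqrt n$, we have $(d+1+2r)^r\le e^3d^r$ and $(n)_r\ge n^r/2$. Hence
$$\mathbb E|z-\mathbb Ez|^2\lesssim\sum_{r=1}^K\gamma^r\sum_{j\ge r-1}p_j^2\lesssim\gamma\sum_jp_j^2\gamma^j,$$
where the last step uses $\gamma\ge\gamma_0$. ∎

### A.3 The protocol and its risk

**Step One: The messages.** By *rounding* a vector we mean rounding its coordinates to adjacent integers, independently and without bias, as in [AGLTV17]. Fix a polynomial $p$ with $K\le\sqrt n$ and $|q|\le1-c$ on $[0,\alpha]$. Each machine sends two things.

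First, it computes $z$ and the least integer $j\ge0$ with $|z|\le2^j$. It sends $j$ and a rounding of $\sqrt d\,2^{-j}z$. Rescaling gives the server an unbiased copy of $z$ with conditional variance at most $1+|z|^2$.

Second, for each of its first $n'=\min\{n,\lfloor b/(C_0d)\rfloor\}$ covariates $x$, it sends two independent roundings $x',x''$.

There are $2^{O(d)}$ integer vectors of norm at most $11\sqrt d$. For a suitable $C_0$, the message therefore fits in $b$ bits unless $|z|>e^{5d}$ or some $|x|>10\sqrt d$. In that event the machine sends an overflow flag, and the server outputs zero.

For the polynomials used below, $\mathbb E|z|^2\lesssim dL^4$. Markov's inequality, Gaussian concentration and $m\le e^d$ then bound the probability of any overflow by $O(1/m)$. Since the loss is at most one on that event, we may analyze the protocol without overflow.

**Step Two: The estimate.** The server averages the copies of $z$ to obtain $\bar z$. It also averages
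$$\tfrac14\big[(x'+x'')(x'+x'')^\top-(x'-x'')(x'-x'')^\top\big],$$
which has mean $\Sigma$. Let $\hat\Sigma$ be a symmetric matrix with spectrum in $[1/\kappa,1]$ that is closest to this average in operator norm, and let $\hat A=I-\hat\Sigma$. The vectors $x'\pm x''$ are $O(1)$-sub-Gaussian, so Lemma C.1(c) gives
$$\mathbb E\|\hat A-A\|^2\lesssim\frac d{mn'}.\tag{5}$$
The output is $\hat w=(I-q(\hat A))^{-1}\bar z$. It satisfies
$$\hat w-w=(I-q(\hat A))^{-1}\big[\bar z-\mathbb E\bar z+(q(\hat A)-q(A))w\big].$$
By Lemma 5.2 and $1/m\le\gamma/m=d/N$,
$$\mathbb E|\hat w-w|^2\lesssim\frac dN\Big(1+\sum_jp_j^2\gamma^j\Big)+\mathbb E\|q(\hat A)-q(A)\|^2.\tag{6}$$

If $n<n_0$ or $b\ge nd$, take $p=1$ and $q(a)=a$. Then $n'\gtrsim n$, so (5) and (6) give risk $O(d/N)$, which suffices. From now on assume $n\ge n_0$ and $b<nd$, so that $n'\asymp b/d$.

**Step Three: The polynomial.** Set
$$\eta=\eta(b/L^4),\qquad k=1+\Big\lfloor\frac{\log(1/\eta)}{2\mu}\Big\rfloor,\qquad\delta=\frac1{\cosh(k\lambda)}.$$
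Then $1/\eta\le nL^4$, $k\lesssim L$, $\delta\le2\eta^{\omega/2}$ and $\delta\le1-c$. Define
$$q_*(a)=\delta\,T_k(\psi(a)),\qquad p_*(a)=\frac{1-q_*(a)}{1-a}=\sum_{j\ge0}p_ja^j.$$
Since $q_*(1)=1$, the function $p_*$ is analytic on $\{|a|<R\}$. By the maximum principle and Lemma 5.1,
$$|p_*|\le\frac{2\delta\cosh(k\mu)}{R-1}\lesssim\delta e^{(k-1)\mu}\le\delta\eta^{-1/2}.$$
Parseval's identity gives $\sum_jp_j^2\gamma^j\lesssim\delta^2/\eta$.

Now consider symmetric matrices with spectrum in $[0,\alpha]$, with the operator norm. On this set $\|q_*(A)\|\le\delta$. The $j$th Taylor coefficient of $\psi$ is $O(R^{1-j})$, so $A\mapsto\psi(A)$ is $O(1)$-Lipschitz. By Lemma C.3(b), $q_*$ is $O(k^2\delta)$-Lipschitz.

Let $p$ consist of the first $K=\lfloor\sqrt n\rfloor$ terms of $p_*$. On the same set of matrices, the remainder $q-q_*=(1-a)\sum_{j\ge K}p_ja^j$ has norm and Lipschitz constant $O(\delta\eta^{-1/2}K\alpha^K)$. For large $n_0$, this is an arbitrarily small multiple of $\delta$. Hence $|q|\le\min\{2\delta,1-c\}$ on $[0,\alpha]$, and (5) gives
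$$\mathbb E\|q(\hat A)-q(A)\|^2\lesssim\delta^2\min\Big\{1,\frac{L^4d^2}{mb}\Big\}=\frac dN\cdot\frac{\delta^2}\eta .$$
Substituting into (6) bounds the risk by a constant times $(d/N)\eta^{\omega-1}=r(b/L^4)$. ∎

## Appendix B. Proof of the lower bound

We will repeatedly use the formula for the score of a mixture. If $M$ is a function of $M'$, then
$$\nabla\log p(G\mid M)=\mathbb E[\nabla\log p(G\mid M')\mid G,M].\tag{7}$$
It follows by differentiating the mixture density. All of our mixtures have Gaussian components whose scores are square integrable under the joint law, which justifies the differentiation.

### B.1 Proof of Lemma 5.3

Let $\Gamma$ denote the standard Gaussian law on whichever matrix space is under discussion. Under (3), we may write $X=X_0\Sigma_V^{1/2}$ with $X_0\sim\Gamma$ independent of $V$. We have $\Sigma_V\preceq I$, and (4) shows that the covariance of $V$ is at most the identity. Convexity of relative entropy gives
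$$\mathrm{KL}(P_X\|\Gamma)\le\frac n2\,\mathbb E\log\det\Sigma_V^{-1}\le\frac n{2d}\,\mathbb E\operatorname{tr}(V\Theta V^\top)\lesssim n\ell.\tag{8}$$

After an orthogonal change of columns, assume $\Lambda=\operatorname{diag}(t_1,\dots,t_\ell)$. Conditionally on $(X,E,M)$, the columns of $G$ are independent with covariances $(I+t_iS)^{-1}$. Write $D=g(\Lambda)$, and note that $cI\preceq D\preceq I$.

**Step One: Large singular values.** The event $\mathcal B=\{\|X\|>4\sqrt d\}$ has probability at most $e^{-2d}$ by Lemma C.1(a). Append its indicator to $M$. This adds at most $\log2$ to $H(M)$. By (7) and Jensen's inequality, it can only increase the quantity to be bounded.

On $\mathcal B$, condition further on $(X,E)$. The same argument bounds the contribution of this event by
$$C\,\mathbb E\big[\mathbf 1_{\mathcal B}\,d\ell(1+\|S\|)\big]\lesssim\ell .$$
In the next three steps, fix a value of $M$ on which $\mathcal B$ does not occur.

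**Step Two: Extracting independent noise.** Let $\tau=[2(1+16(\kappa^2+1))]^{-1}$. Define even functions
$$\zeta_i(x)=\Big[\frac1{1-\tau}\Big(\frac1{g(t_i)(1+t_i\min\{x^2,16\})}-\tau\Big)\Big]^{1/2}.$$
The expression in square brackets is at least $\tau$, so the $\zeta_i$ are bounded and $O(1)$-Lipschitz.

Let $Y(X)$ have columns $\zeta_i(S^{1/2})\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. Comparing conditional means and covariances shows that, given $M$,
$$GD^{-1/2}\ \overset{d}{=}\ \sqrt{1-\tau}\,\big(Y(X)+E'\big)+\sqrt\tau\,\Xi.\tag{9}$$
Here $E'=ED^{-1/2}/\sqrt{1-\tau}$ has bounded Frobenius norm, and $\Xi\sim\Gamma$ is independent.

**Step Three: Transporting the data.** By Lemma C.1(b), we can couple $X\sim P_{X\mid M}$ with $X'\sim\Gamma$ so that
$$\mathbb E\|X-X'\|_F^2\le2\,\mathrm{KL}(P_{X\mid M}\|\Gamma).$$
Let $S'=X'^\top X'/d$, and use the same vectors $\xi_i$ in $Y(X)$ and $Y(X')$. Lemma C.3(a) gives
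$$\mathbb E\|Y(X)-Y(X')\|_F^2=\sum_i\mathbb E\|\zeta_i(S^{1/2})-\zeta_i(S'^{1/2})\|_F^2\lesssim\frac\ell d\,\mathrm{KL}(P_{X\mid M}\|\Gamma).\tag{10}$$

**Step Four: Rotation invariance.** The law of $Y=Y(X')$ is invariant under left multiplication by orthogonal matrices. Thus $Y=O(Y^\top Y)^{1/2}$, where $O$ is uniform among $d\times\ell$ matrices with orthonormal columns. Moreover,
$$\mathbb E\|Y-\sqrt d\,O\|_F^2\le\frac1d\,\mathbb E\|Y^\top Y-dI\|_F^2 .$$

Given $X'$, every entry of $Y^\top Y$ has variance $O(d)$. The off-diagonal entries have conditional mean zero. The $i$th diagonal entry has conditional mean $\operatorname{tr}\zeta_i^2(S'^{1/2})$.

This trace is an $O(1)$-Lipschitz function of $X'$ by Lemma C.3(a), so its variance is $O(1)$. Without the truncation at $16$, its expectation would be exactly $d$, by the definition of $g$. The truncation changes the expectation by $O(de^{-2d})$.

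It follows that $\mathbb E\|Y-\sqrt d\,O\|_F^2\lesssim\ell^2$. The same bound holds for a standard Gaussian matrix. By the triangle inequality,
$$W_2^2(P_Y,\Gamma)\lesssim\ell^2.\tag{11}$$

**Step Five: Smoothing.** By (10) and (11), the conditional law of $Y(X)+E'$ is within squared Wasserstein distance
$$C\Big(\ell^2+\frac\ell d\,\mathrm{KL}(P_{X\mid M}\|\Gamma)\Big)$$
of $\Gamma$. By (9) and Lemma C.2, the same expression bounds the Fisher information of $GD^{-1/2}$ relative to $\Gamma$, up to a constant. Changing variables back to $G$ costs a factor $\|D^{-1}\|\lesssim1$. Finally, average over $M$ and use
$$\mathbb E\,\mathrm{KL}(P_{X\mid M}\|\Gamma)=I(X;M)+\mathrm{KL}(P_X\|\Gamma)\le H(M)+Cn\ell,$$
which follows from (8). Since $n\le d$, the lemma follows. ∎

### B.2 Proof of Lemma 5.4

The identity for $\langle u,v\rangle$ follows from the definition of $g$. Let
$$\Lambda=\Theta+uu^\top,\qquad D_0=g(\Theta),\qquad D_1=g(\Lambda),\qquad G=V-\hat V.$$

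**Step One: Revealing the posterior mean.** Let $s_1,\dots,s_n$ be the nonzero eigenvalues of $S$. By (4),
$$\mathbb E\|\hat V\|_F^2=\mathbb E\sum_{j=1}^n\operatorname{tr}\big[(I+s_j\Theta)^{-1}-(I+s_j\Lambda)^{-1}\big]\le n,$$
because each matrix in the sum has rank and norm at most one.

Let $W$ be a nearest point to $\hat V$ in the grid $(d\ell)^{-1/2}\mathbb Z^{d\times\ell}$. Then $\|\hat V-W\|_F\le1$, and the integer entries of $\sqrt{d\ell}\,W$ have average second moment $O(n)$. An integer random variable with second moment $s$ has entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. Subadditivity and concavity therefore give $H(W)\lesssim d\ell L$.

**Step Two: Linearizing the scores.** The message depends on $V$ only through $(X,y)$. By (4), Lemma 5.3 applies to $V-W$, with mean $E=\hat V-W$ and discrete variable $(M,W)$. It gives
$$\mathbb E\|\nabla\log p(V\mid M,W)+GD_1^{-1}\|_F^2\lesssim\frac{\ell b}d+\ell^2L .$$
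Applying the lemma to $V$ itself, with matrix $\Theta$ and a constant message, gives
$$\mathbb E\|\nabla\log\pi(V)+VD_0^{-1}\|_F^2\lesssim\ell^2.\tag{12}$$
By Bayes' rule, $\nabla_V\log p(M\mid V)=\nabla\log p(V\mid M)-\nabla\log\pi(V)$. Using (7), Jensen's inequality and $|v|\le1$, we obtain
$$\mathbb E|\nabla_V\log p(M\mid V)\,v|^2\lesssim\mathbb E|VD_0^{-1}v-GD_1^{-1}v|^2+\frac{\ell b}d+\ell^2L.\tag{13}$$

**Step Three: The linear term.** Define $\tilde g$ like $g$, but using the law of $X$ under (3). Then
$$\mathbb EV^\top V=d\,\tilde g(\Theta),\qquad\mathbb EV^\top G=\mathbb EG^\top G=d\,\tilde g(\Lambda).$$
The matrices $X_0\Sigma_VX_0^\top$ and $X_0X_0^\top$ differ by a matrix of rank at most $\ell$. Interlacing gives $|\tilde g(t)-g(t)|\le\ell/d$ for all $t\ge0$. Expanding the square,
$$\mathbb E|VD_0^{-1}v-GD_1^{-1}v|^2\le d\,v^\top(D_1^{-1}-D_0^{-1})v+C\ell .$$

Let $\Delta=D_0-D_1$. The Sherman–Morrison formula gives
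$$\Delta=\int\frac{s\,(I+s\Theta)^{-1}uu^\top(I+s\Theta)^{-1}}{1+s\,u^\top(I+s\Theta)^{-1}u}\,d\nu(s).$$
In particular, $0\preceq\Delta\preceq I$. Since $v=D_0h$,
$$v^\top(D_1^{-1}-D_0^{-1})v=h^\top(\Delta+\Delta D_1^{-1}\Delta)h\lesssim h^\top\Delta h\le\int sf(s)^2\,d\nu(s).$$
Combining this with (13) proves the lemma. ∎

### B.3 Proof of Lemma 5.5

Let $k=k_0+\lceil\log(1/\eta)/(2\mu)\rceil$ and $\ell=k+1$. The constant $k_0\ge1$ is chosen in Step Three, and $n_0$ is chosen after it. By Lemma 5.1,
$$k\lesssim L,\qquad e^{-2k\mu}\le\eta,\qquad e^{-k\lambda}\gtrsim\eta^{\omega/2}.\tag{14}$$
The constants in Steps One and Two do not depend on $k$.

**Step One: A Blaschke product.** For $i\in[k]$, let $\phi_i=i\pi/(k+1)$ and $a_i=\psi^{-1}(\cos\phi_i)\in(0,\alpha)$. These are the zeros of $U_k\circ\psi$. Since $\psi'\asymp1$ on $[0,\alpha]$,
$$a_i\gtrsim\sin^2\phi_i,\qquad\alpha-a_i\gtrsim k^{-2}.\tag{15}$$
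Define
$$B(a)=\prod_{i=1}^k\frac{R(a-a_i)}{\gamma-a_ia}.$$
Then $|B|=1$ on $|a|=R$, and $B(\gamma/a)=1/B(a)$.

The formula $U_k(\cosh t)=\sinh((k+1)t)/\sinh t$ shows that $|U_k|\asymp e^{k\mu}$ on the boundary of the ellipse, and that $U_k(\cosh\lambda)\asymp e^{k\lambda}$. The function $B/(U_k\circ\psi)$ is analytic and has no zeros in the disc. Applying the maximum principle to it and to its reciprocal shows that its modulus is of order $e^{-k\mu}$ throughout. Since $|U_k'(\cos\phi_i)|=(k+1)/\sin^2\phi_i$,
$$B(1)\asymp e^{-k(\mu-\lambda)},\qquad|B'(a_i)|\asymp e^{-k\mu}\frac{k+1}{\sin^2\phi_i}.\tag{16}$$

**Step Two: Partial fractions.** The rational function $e^{-k\mu}(B+1/B)$ is invariant under $a\mapsto\gamma/a$. It is therefore a rational function $f_0$ of
$$s(a)=(1-a/\gamma)(1-1/a).$$
The function $f_0$ is finite at infinity. Its poles are simple and lie at $s(a_i)=-1/\theta_i$, where
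$$\theta_i=\frac{a_i}{(1-a_i)(1-a_i/\gamma)}\le\kappa^2a_i .$$
With $\theta_0=0$, we can thus write
$$f_0(s)=\sum_{i=0}^k\frac{\beta_i}{1+\theta_is},\qquad\beta_i=e^{-k\mu}\,\frac{\theta_i\,s'(a_i)}{B'(a_i)}\quad(i\ge1).$$

Since $0<s'(a_i)\le a_i^{-2}$, (15) and (16) give $|\beta_i|\lesssim1/k$ for $i\ge1$. Since $s(1)=0$ and $0<B(1)<1$, (16) gives $f_0(0)\asymp e^{-k\lambda}$. It follows that $|\beta_0|\lesssim1$ as well.

Choose a constant $c_1>0$ with $c_1\sum_i|\beta_i|\le1/16$. Set
$$\Theta=\operatorname{diag}(\theta_0,\dots,\theta_k),\qquad u_i=\sqrt{c_1|\beta_i|},\qquad h_i=\operatorname{sign}(\beta_i)\,u_i.$$
Then $|u|,|h|\le1/4$ and $f=c_1f_0$. Also $|f|\le1$ on $[0,\infty)$.

**Step Three: Integration against $\nu$.** Let $\epsilon=n^{-1/4}$. By Lemma C.1(a), outside an event of probability $2e^{-\sqrt n/2}$, each nonzero eigenvalue of $X_0^\top X_0/d$ has the form $s=(1+x/R)^2$ with $|x|\le1+\epsilon$. For such an $s$, the equation $s(a)=s$ becomes
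$$\frac12\Big(\frac aR+\frac Ra\Big)=-x+\frac{1-x^2}{2R}\in[-1-3\epsilon,\ 1+3\epsilon].$$
It has a solution with $1-C\sqrt\epsilon\le|a|/R\le1$. At this solution each factor of $B$ has modulus in $[1-C\sqrt\epsilon,1]$, because $a_i/R\le\alpha$. For $n\ge n_0$, the quantity $k\sqrt\epsilon$ is small, so $|f_0(s)|\le4e^{-k\mu}$.

The remaining $d-n$ eigenvalues are zero. Therefore
$$\int f\,d\nu\ge c\,e^{-k\lambda}-4c_1e^{-k\mu}-2e^{-\sqrt n/2}.$$
Since $\mu-\lambda\gtrsim1$, we can choose $k_0$ so that the second term is at most a quarter of the first. By (14) and $\eta\ge1/n$, the same holds for the third term when $n\ge n_0$. This proves the first claim.

The sum of the eigenvalues has mean $n$ and second moment at most $3n^2$. Applying Cauchy–Schwarz on the exceptional event gives the second claim:
$$d\int sf(s)^2\,d\nu(s)\lesssim ne^{-2k\mu}+ne^{-\sqrt n/4}\lesssim n\eta .$$

**Step Four: The spectrum.** Fix $i\ge1$ and write $\theta=\theta_i$. Let $x$ be a row of $X_0$, and let $S_-$ be $X_0^\top X_0/d$ with that row's contribution removed. By the Sherman–Morrison formula,
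$$g(\theta)=1-\frac1\gamma\,\mathbb E\frac{\theta\rho}{1+\theta\rho},\qquad\rho=\frac1d\,x^\top(I+\theta S_-)^{-1}x .$$
We have $\mathbb E|\rho-g(\theta)|\lesssim d^{-1/2}$. Indeed, given $S_-$, the variable $\rho$ has variance at most $2/d$ and mean $\frac1d\operatorname{tr}(I+\theta S_-)^{-1}$. Restoring the row changes this normalized trace by at most $1/d$. The resulting trace has mean $g(\theta)$, and its variance is $O(d^{-2})$ by Lemmas C.1(b) and C.3(a).

The function $t\mapsto t-1+\theta t/(\gamma(1+\theta t))$ has derivative at least one for $t\ge0$ and vanishes at $t=1-a_i/\gamma$. Hence $g(\theta_i)=1-a_i/\gamma+O(d^{-1/2})$. By (15), for $n\ge n_0$,
$$\theta_ig(\theta_i)\le\frac{a_i}{1-a_i}+\frac C{\sqrt d}\le\kappa-1-\frac c{L^2}.\qquad∎$$

### B.4 Completion of the proof

Let $\eta=\eta(bL^3)$, so that $\eta\ge1/n$. If $\eta=1$ or $n<n_0$, then $r(bL^3)\lesssim d/N$. The result then follows from the classical centralized lower bound of order $d/N$, which holds already for $\Sigma=I$ and $\sigma=1$.

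Otherwise $\eta=\max\{d/N,\,bL^3/(nd)\}$. Choose $\Theta,u,h$ from Lemma 5.5, and draw $V\sim\pi$.

**Step One: Restricting to the parameter class.** By (12) and Lemma C.1(b), $VD_0^{-1/2}$ can be coupled to a standard Gaussian matrix with mean squared Frobenius distance $O(\ell^2)$. By Lemma C.1(a), with probability at least $7/8$ we have $\|VD_0^{-1/2}\|\le\sqrt d+C\ell$. On this event, for $n\ge n_0$,
$$\frac{\|V\Theta^{1/2}\|}{\sqrt d}\le\Big(1+\frac{C\ell}{\sqrt d}\Big)\|\Theta g(\Theta)\|^{1/2}\le\sqrt{\kappa-1}-\frac c{L^2}.$$
Also $\mathbb E|w_V|^2\le|u|^2\le1/16$, so $|w_V|\le1/2$ with probability at least $3/4$.

The parameters associated with $V$ belong to $\mathcal P$ whenever $\|V\Theta^{1/2}\|^2\le(\kappa-1)d$ and $|w_V|\le1$. Taking a product of piecewise linear cutoffs of these two norms gives a function $\chi(V)\in[0,1]$ with three properties: it vanishes unless the parameters belong to $\mathcal P$, it has $\mathbb E\chi\ge1/2$, and its Lipschitz constant is $O(L^2/\sqrt d)=O(1)$.

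**Step Two: Total information.** Fix a protocol. We may assume $|\hat w|\le1$. Condition on the shared randomness and on the server's randomness. The joint density of $V$ and the messages is
$$Q=\pi(V)\prod_{l=1}^mp(M_l\mid V).$$
Given $V$, the message scores are independent and centered. For each machine, the joint law of $V$ and that machine's data is (3), so Lemma 5.4 applies to every message. By (12), the prior score satisfies
$$\mathbb E|\nabla\log\pi(V)\,v|^2\lesssim\ell^2+\mathbb E|Vh|^2\lesssim d.$$
Therefore
$$\mathbb E|\nabla_V\log Q\;v|^2\lesssim d+m\Big(n\eta+\frac{\ell b}d+\ell^2L\Big)\lesssim d+N\eta+\frac{mbL^3}d\lesssim N\eta.\tag{17}$$

**Step Three: Integration by parts.** For $j\in[d]$, let $\partial_j=\sum_iv_i\,\partial/\partial V_{ji}$. Then $\partial_j(w_V)_j=\langle u,v\rangle/\sqrt d$. For each tuple of messages, the function $(\hat w-w_V)_j\,\chi\,Q$ is locally Lipschitz in $V$, and both it and its gradient are integrable. Its derivative $\partial_j$ therefore integrates to zero. Summing over $j$ and over the messages gives
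$$\sqrt d\,\langle u,v\rangle\,\mathbb E\chi=\mathbb E\big\langle\hat w-w_V,\ \chi\,\nabla_V\log Q\;v+\nabla\chi\;v\big\rangle .$$

Now average over the randomness on which we conditioned. The second vector in the inner product vanishes when the parameters lie outside $\mathcal P$. By Cauchy–Schwarz and (17),
$$d\,\langle u,v\rangle^2\lesssim N\eta\cdot\sup_{\mathcal P}\mathbb E|\hat w-w|^2 .$$
Since $\langle u,v\rangle=\int f\,d\nu\gtrsim\eta^{\omega/2}$, the risk is at least a constant times $(d/N)\eta^{\omega-1}=r(bL^3)$. ∎

## Appendix C. Technical lemmas

For a law $P$ on a Euclidean space, write $J(P)=\int|\nabla\log(dP/d\Gamma)|^2\,dP$ for its Fisher information relative to the standard Gaussian law $\Gamma$.

**Lemma C.1 (Standard inequalities).**

(a) [DS01] Let $X_0$ be a standard Gaussian $n\times d$ matrix with $n\le d$. Each of the events $s_{\max}(X_0)>\sqrt d+\sqrt n+t$ and $s_{\min}(X_0)<\sqrt d-\sqrt n-t$ has probability at most $e^{-t^2/2}$.

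(b) [Tal96, BGL14] We have $W_2^2(P,\Gamma)\le2\,\mathrm{KL}(P\|\Gamma)\le J(P)$. A $K$-Lipschitz function has variance at most $K^2$ under $\Gamma$.

(c) [Ver12, Remark 5.40, after integrating the tail] Let $\hat C$ be the empirical second-moment matrix of $N'$ i.i.d. vectors in $\mathbb R^d$ with sub-Gaussian norm $O(1)$. Then $\mathbb E\min\{1,\|\hat C-\mathbb E\hat C\|^2\}=O(d/N')$.

The next estimate is known; see [OV01]. We include its short proof.

**Lemma C.2.** Let $Y\sim P$ and $\Xi\sim\Gamma$ be independent, and let $0<\tau<1$. The law of $\sqrt{1-\tau}\,Y+\sqrt\tau\,\Xi$ has relative Fisher information at most $4W_2^2(P,\Gamma)/\tau^2$.

*Proof.* Let $P_t$ be the law of $e^{-t}Y+\sqrt{1-e^{-2t}}\,\Xi$. Applying convexity of relative entropy to an optimal coupling of $P$ and $\Gamma$ gives
$$\mathrm{KL}(P_t\|\Gamma)\le\frac{W_2^2(P,\Gamma)}{2(e^{2t}-1)}\le\frac{W_2^2(P,\Gamma)}{4t}.$$
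Along this flow, $-\frac d{dt}\mathrm{KL}(P_t\|\Gamma)=J(P_t)$, and $J(P_t)$ is nonincreasing [BGL14]. Thus
$$J(P_t)\le\frac2t\,\mathrm{KL}(P_{t/2}\|\Gamma)\le \frac{W_2^2(P,\Gamma)}{t^2}.$$
Take $e^{-2t}=1-\tau$, for which $t\ge\tau/2$. ∎

**Lemma C.3.**

(a) If $\zeta$ is even and $K$-Lipschitz, $S=X^\top X/d$ and $S'=X'^\top X'/d$, then
$$\|\zeta(S^{1/2})-\zeta(S'^{1/2})\|_F\le K\sqrt{2/d}\,\|X-X'\|_F .$$

(b) If $A,A'$ are symmetric matrices of norm at most one, then $\|T_k(A)-T_k(A')\|\le k^2\|A-A'\|$.

*Proof.* (a) For symmetric matrices $Z,Z'$ with eigenpairs $(t_i,e_i)$ and $(t_j',e_j')$,
$$\|\zeta(Z)-\zeta(Z')\|_F^2=\sum_{i,j}(\zeta(t_i)-\zeta(t_j'))^2\langle e_i,e_j'\rangle^2\le K^2\|Z-Z'\|_F^2 .$$
Apply this to $Z=d^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and its counterpart for $X'$. Since $\zeta$ is even, $\zeta(S^{1/2})$ is a diagonal block of $\zeta(Z)$.

(b) The Chebyshev recurrence gives
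$$T_k(A)-T_k(A')=U_{k-1}(A)(A-A')+2\sum_{j=1}^{k-1}U_{k-1-j}(A)(A-A')T_j(A').$$
On $[-1,1]$ we have $|T_j|\le1$ and $|U_j|\le j+1$, and $k+2\sum_{j=1}^{k-1}(k-j)=k^2$. ∎

## References

[ACST22] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.

[AGLTV17] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[Akh90] N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.

[AS15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BGMNW16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

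[BHÖ20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[DM19] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[DS20] E. Dobriban, Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

[DS21] E. Dobriban, Y. Sheng. Distributed linear regression by averaging. *Annals of Statistics*, 2021.

[GL95] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[KV18] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. arXiv:1805.01626.

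[OV01] F. Otto, C. Villani. Comment on "Hypercontractivity of Hamilton–Jacobi equations". *J. Math. Pures Appl.*, 2001.

[PW16] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

[RN16] J. Rosenblatt, B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 2016.

[SSG21] S. Salehkaleybar, A. Sharifnassab, S. J. Golestani. One-shot federated learning: Theoretical limits and algorithms to achieve them. *JMLR*, 2021.

[SSZ14] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

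[VG18] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[ZDJW13] Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

[ZDW13] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

[ZFB24] R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024. arXiv:2306.09927.
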